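# The master bound for data encodings follows from a matrix and its inverse

Claude

*Autonomous unpublished manuscript*

## Abstract

The master bound of Sulimov and Lehmann applies to quantum procedures that receive their input only through encoding gates, run a bounded number of adaptively chosen shots and output a number of modulus at most 1. It states that the expected output at a complex input $a+ib$ is bounded by the largest value of $\prod_i\cosh(E_ib)$ over records, and that its Fourier coefficients lie below a Gaussian. Here $E_i$ is the encoding range on the longest branch of shot $i$. We give a simpler proof. The Gram matrices of a dilated circuit at $a+ib$ and $a-ib$ are inverses of each other, and the hyperbolic cosine arises as the mean of an eigenvalue and its reciprocal. This replaces the binomial expansion of the original proof, its padding of feed-forward branches and its reduction to Pauli gates. The argument covers every Hermitian generator on a finite-dimensional register, with no integrality assumption. A one-qubit example shows that the longest branch cannot be replaced by the branch actually executed.

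## 1 Introduction

When a real input $x$ reaches a quantum circuit only through gates $e^{-ixG/2}$, the outcome probabilities are finite Fourier sums in $x$ [1, 2]. A prediction is usually assembled from many shots, which may be chosen adaptively and then processed by a classical head. Sulimov and Lehmann showed that one inequality, their master bound, controls all such procedures with a bounded number of shots and a bounded head [3, Theorem 1]. It is the basis of their comparison between circuit depth and repetition.

The difficulty lies in a single shot. If its encodings have total range $E$, one must show that its continued outcome probabilities satisfy $\sum_o|p_o(a+ib)|\le\cosh(Eb)$. A direct norm estimate gives only $e^{E|b|}$, which limits the degree but yields no Gaussian. The classical $\cosh$ bound for a bounded real trigonometric polynomial [4] concerns one expectation value and, as noted in [3], does not multiply over shots. The proof in [3], which is the only one we know of, expands a product of Pauli encodings in powers of $\tanh(b/2)$ and estimates the even and odd parts by counting terms. Two circuit constructions then bring feed-forward and other generators into the form that this expansion needs.

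Here we do not expand the circuit. Its dilation $U$ satisfies $U(\bar z)^\dagger=U(z)^{-1}$, so the two squared norms that control the outcome probabilities are expectations of a positive matrix $M$ and of $M^{-1}$. The direct norm estimate places the eigenvalues of $M$ between $e^{-E|b|}$ and $e^{E|b|}$. The eigenvalues of $(M+M^{-1})/2$ are therefore at most $\cosh(Eb)$.

Earlier work supplies the ingredients. The inequality for $M$ and $M^{-1}$ is that of Kantorovich [5], and its short proof through the arithmetic and geometric means is classical [6, 7]. The identity for $U$ is known as paraunitarity in the theory of filter banks [8] and is familiar from quantum signal processing [9]. Unitary dilation and deferred measurement are textbook constructions [10]. The theorem itself, the idea of bounding the total outcome mass, the opening Cauchy–Schwarz step and the passage from one shot to the Gaussian are taken from [3]. What we add is the observation that the mass bound is Kantorovich's inequality for the Gram matrix of the whole shot. Methods proves every step, including that inequality, and assumes no result of [3].

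## 2 Results

### 2.1 The bound needs no integer spectrum

We use the model of [3], with finite-dimensional registers and finitely many outcomes per measurement (Methods, Scope, treats the countably infinite case). An *encoding* is a gate $e^{-ixG/2}$ with $G$ Hermitian. Its *range* is $r=(\lambda_{\max}(G)-\lambda_{\min}(G))/2$, which equals 1 for a Pauli generator.

A *shot* prepares a fresh $x$-independent state and applies a finite circuit of encodings and $x$-independent instruments. Instruments include unitaries, channels and measurements, and the register includes any ancillas. Each operation may be chosen from the earlier measurement results of the shot, so the circuit is a tree. The *outcome* $o$ lists all these results and has probability $p_o(x)$. The *range of the shot* is the largest sum of encoding ranges along a branch of the tree.

A shot is a *separable upload* if it starts in a mixture of product states of $n$ subsystems, each with its own ancillas, applies one encoding to each subsystem and contains no further encoding. The later operations may act on all subsystems jointly.

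A *procedure* runs a bounded number of shots and uses the outcomes so far to choose the next circuit or to stop. It outputs a function $F$ of the complete record, called the *head*. A classical random choice counts as a shot of range 0. We write $E_i$ for the range of the $i$th shot on a record.

**Theorem 1** (Master bound; [3] for integer eigenvalue half-differences)**.** *Let a procedure have a head with $|F|\le1$, and put $V=\max_{\mathrm{records}}\sum_iE_i^2$. Then $f(x)=\mathbb E_x[F]$ is a finite sum $\sum_\omega c_\omega e^{i\omega x}$ over distinct real frequencies, and so extends to an entire function. For all real $a,b$,*

$$|f(a+ib)|\le\max_{\mathrm{records}}\prod_i\cosh(E_ib)\le e^{Vb^2/2}.\tag{1}$$

*If $V=0$, then $f$ is constant. Otherwise*

$$|c_\omega|\le e^{-\omega^2/(2V)}\quad\text{for every }\omega.\tag{2}$$

*If shot $i$ is a separable upload with ranges $r_1,\dots,r_n$, then $\cosh(E_ib)$ may be replaced by $\prod_j\cosh(r_jb)$ and $E_i^2$ by $\sum_jr_j^2$. In particular, $V=n$ for $n$ Pauli encodings spent in one-encoding shots or in separable uploads.*

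The generators in [3] have integer eigenvalue half-differences. In that case a shift of $x$ by $2\pi$ changes each gate only by a phase, so $f$ is periodic and the $c_\omega$ are its ordinary Fourier coefficients. Theorem 1 also covers gates such as $R_Y(wx)$ with non-integer $w$, which [3] places outside the scope of the Gaussian bound.

### 2.2 One matrix controls a whole shot

**Lemma 1** (Outcome mass)**.** *For a shot of range $E$, each $p_o$ is a finite linear combination of exponentials $e^{i\omega x}$ with real $\omega$, and*

$$\sum_o|p_o(a+ib)|\le\cosh(Eb).$$

*For a separable upload with ranges $r_1,\dots,r_n$, the sum is at most $\prod_j\cosh(r_jb)$.*

The proof bounds the sum by an expectation of $(M+M^{-1})/2$, where $M=U(z)^\dagger U(z)$ and $z=a+ib$ (Methods). It uses two properties of a gate: a bound on its norm, and the identity $U(\bar z)^\dagger=U(z)^{-1}$. Both pass to products, which describe gates in sequence, and to block-diagonal matrices, which describe feed-forward. No circuit has to be reduced to a Pauli normal form first (Table 1).

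Table 1: The steps that differ between the two proofs. Both begin with dilation and Cauchy–Schwarz, and both end by multiplying over shots and optimising $b$.

| Case | Proof in [3] | Proof here |
|---|---|---|
| Many encodings in one shot | Expand in $\tanh(b/2)$ using $Y^2=I$, apply the parallelogram law to the even and odd parts, count $\binom Ek$ terms in degree $k$ and resum | The eigenvalues of $(M+M^{-1})/2$ are at most $\cosh(Eb)$ |
| Branches of unequal length | Pad every branch, using controlled swaps to divert surplus encodings to spare qubits | Same argument, since a block-diagonal matrix has the norm of its largest block |
| Non-Pauli generators | Embed the eigenspaces in Hamming-weight sectors of extra qubits, which requires integer half-differences | Same argument, since only $\lVert G\rVert$ enters |

### 2.3 A shot must be charged for its longest branch

The proof in [3] pads all branches of a shot to the longest one, so it establishes the bound with $E_i$ as defined above. The definition that precedes the theorem there could also be read as counting only the encodings executed on the record. That reading would give a stronger statement, but the stronger statement is false.

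**Proposition 1** (Executed encodings do not suffice)**.** *There is a one-qubit procedure with Pauli encodings and a head $F=\pm1$ in which every record executes either two encodings in one shot or one encoding in each of four shots, and for which*

$$f(ib)=1+\tfrac94b^2+O(b^4)\qquad(b\to0).$$

Counting executed encodings would give $V=4$, and (1) would then require $f(ib)\le1+2b^2+O(b^4)$. The proposition only settles how the theorem must be read and is not used in its proof.

## 3 Discussion

The proof shows why the master bound is quadratic in $b$ near the real axis. At $a+ib$ a circuit can stretch a direction by as much as $e^{E|b|/2}$, but at $a-ib$ it shrinks the same singular direction by the same factor. An outcome probability contains one amplitude from each of these two points, so the first-order growth cancels in the total mass. What remains is of order $E^2b^2$, and this is why squared ranges add over shots. The algebra of Pauli matrices plays no part.

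The result has limits. It does not improve the constant in (1), which is already attained [3]: shots of $E_i$ consecutive gates $R_Y(x)$ on $|0\rangle$, read out by the parity of the measured bits, give $f(x)=\prod_i\cos(E_ix)$. As in [3], the input must enter only through encodings, the number of shots must be bounded, and only classical information may pass between shots. The results of [3] on noise and post-selection are separate and are not treated here.

## 4 Methods

Throughout, $z=a+ib$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

### Proof of Lemma 1 (outcome mass)

*Dilation.* Adding a multiple of the identity to a generator changes no probability, so we may assume $\|G\|=r$ for every encoding. An instrument with results $m$ and Kraus operators $K_{mk}$ defines an isometry $\varphi\otimes|0\rangle\mapsto\sum_{m,k}K_{mk}\varphi\otimes|m,k\rangle$. Extend it to a unitary $W$ on the register and a fresh ancilla, and let $Q_m$ project that ancilla onto the result $m$. Put $U(z)=I$ for the empty circuit, and define recursively

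$$U(z)=U'(z)\,e^{-izG/2}\qquad\text{or}\qquad U(z)=\Big(\sum_mU_m(z)\otimes Q_m\Big)W.$$

The first form describes an encoding followed by a circuit with matrix $U'$. The second describes an instrument followed, on result $m$, by a circuit with matrix $U_m$.

Let the unit vector $\psi$ purify the initial state, with all fresh ancillas in $|0\rangle$, and let $\Pi_o$ be the product of the $Q_m$ along branch $o$. These orthogonal projectors sum to $I$, and $p_o(x)=\|\Pi_oU(x)\psi\|^2$ for real $x$. The entries of $U(z)$ and $U(\bar z)^\dagger$ are finite combinations of exponentials $e^{i\omega z}$ with real $\omega$. The same is therefore true of the continuation

$$p_o(z)=\psi^\dagger U(\bar z)^\dagger\,\Pi_o\,U(z)\psi .$$

*Two properties.* For every $z$,

$$U(\bar z)^\dagger=U(z)^{-1},\qquad\|U(z)\|\le e^{E|b|/2}.\tag{3}$$

The identity holds for $e^{-izG/2}$ and for $W$, and it is preserved by products and by block-diagonal sums. For the inequality, $\|e^{-izG/2}\|=\|e^{bG/2}\|\le e^{r|b|/2}$ and $\|W\|=1$. The norm is submultiplicative, and the norm of a block-diagonal matrix is the largest norm of a block. Ranges therefore add along a branch and are maximised over branches.

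*The estimate.* Let $M=U(z)^\dagger U(z)$. The identity in (3) gives $M^{-1}=U(\bar z)^\dagger U(\bar z)$. By the inequality in (3), both of these positive matrices have norm at most $e^{E|b|}$. Every eigenvalue of $M$ is thus $e^t$ with $|t|\le E|b|$, and the corresponding eigenvalue of $(M+M^{-1})/2$ is $\cosh t$. Hence

$$\|U(z)\psi\|\,\|U(\bar z)\psi\|\le\frac{\|U(z)\psi\|^2+\|U(\bar z)\psi\|^2}{2}=\psi^\dagger\,\frac{M+M^{-1}}2\,\psi\le\cosh(Eb).\tag{4}$$

By Cauchy–Schwarz, first in each term and then in the sum,

$$\sum_o|p_o(z)|\le\sum_o\|\Pi_oU(z)\psi\|\,\|\Pi_oU(\bar z)\psi\|\le\|U(z)\psi\|\,\|U(\bar z)\psi\|.\tag{5}$$

Together, (4) and (5) prove the first bound.

*Separable uploads.* Each $p_o(z)$ is linear in the initial state, so by the triangle inequality it suffices to treat a pure product state $\bigotimes_j\psi_j$. Here $U(z)$ is $\bigotimes_je^{-izG_j/2}$ followed by a constant unitary. The right side of (5) is then $\prod_j\|e^{-izG_j/2}\psi_j\|\,\|e^{-i\bar zG_j/2}\psi_j\|$, and (4) for a single gate bounds the $j$th factor by $\cosh(r_jb)$. ∎

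### Proof of Theorem 1 (master bound)

We use induction on the largest number of shots. With no shots, $f$ is a constant of modulus at most 1. Otherwise $f=\sum_op_of_o$, where $f_o$ is the expected output of the procedure that remains after the first shot returns $o$. By Lemma 1 and the induction hypothesis, $f$ is a finite exponential sum with real frequencies, and

$$|f(z)|\le\Big(\sum_o|p_o(z)|\Big)\max_o|f_o(z)|\le\cosh(E_1b)\max_{\mathrm{records}}\prod_{i\ge2}\cosh(E_ib).$$

This is the first inequality in (1). The second follows from $\cosh t\le e^{t^2/2}$, which holds term by term because $(2k)!\ge2^kk!$. For a separable upload, use the second bound of Lemma 1 in the same induction.

If $V=0$, no operation depends on $x$ and $f$ is constant. Otherwise, averaging the finite sum term by term gives

$$c_\omega e^{-\omega b}=\lim_{L\to\infty}\frac1{2L}\int_{-L}^{L}f(a+ib)\,e^{-i\omega a}\,da .\tag{6}$$

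Thus $|c_\omega|\le e^{\omega b+Vb^2/2}$ for every real $b$, and the choice $b=-\omega/V$ gives (2). ∎

### Proof of Proposition 1

The first shot prepares $R_Y(x)|0\rangle=c|0\rangle+s|1\rangle$, where $c=\cos(x/2)$ and $s=\sin(x/2)$. It then applies the instrument

$$K_{\mathrm A}=\tfrac12|0\rangle\langle0|+|1\rangle\langle1|,\qquad K_{\mathrm B}=\tfrac{\sqrt3}2|0\rangle\langle0|,$$

a filter of the kind used in post-selected metrology [11, 12]. On result A, the shot applies $R_Y(x)$ again and measures $Z$, and the procedure outputs the measured sign. On result B, the shot ends. The procedure then measures $Z$ on $R_Y(x)|0\rangle$ in three further shots and outputs the product of the three signs. The executed counts are $(2)$ after A and $(1,1,1,1)$ after B.

The unnormalised final state after A is $(c^2/2-s^2)|0\rangle+\tfrac32cs|1\rangle$, and B has probability $\tfrac34c^2$. With $C=\cos x$,

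$$f(x)=\big(\tfrac12c^2-s^2\big)^2-\tfrac94c^2s^2+\tfrac34c^2C^3=\tfrac18\big(3C^4+3C^3+9C^2-3C-4\big).$$

At $C=1$ this polynomial has value 1 and derivative $9/2$. At $x=ib$ we have $C=\cosh b=1+b^2/2+O(b^4)$, which gives the claim. ∎

### Scope

The proof of (1) also applies to separable Hilbert spaces and countably many outcomes, provided that the generators are bounded, each circuit has bounded length and $V<\infty$. Each isometry still extends to a unitary once its ancilla is enlarged. Eigenvalues become points of the spectrum and maxima become suprema. The induction bounds the sum of the moduli of the continued record probabilities, each of which is entire. The series for $f$ therefore converges pointwise with locally uniformly bounded partial sums, and $f$ is entire by Vitali's theorem. With integer eigenvalue half-differences $f$ is periodic, so Cauchy's theorem gives (6) for its Fourier coefficients and (2) follows as before.
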